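# Layered Unsourced Multiple Access With Random User Activity: The Capacity Region Above 14.5 dB and the Many-User Limit of Superposition Coding at Every SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** When user activity is random, a transmitter cannot match its rate to the number of active users. It can hedge by splitting its payload into layers, where layer $k\in[K_\ell:K_u]$ must be delivered whenever at most $k$ users are active. We ask which layer rates are achievable on the Gaussian multiple access channel with per-user signal-to-noise ratio (SNR) $P$. If $K_\ell P\ge 28$ (14.5 dB), we determine the whole capacity region, for arbitrary encoders and any number of layers. It is attained by giving each layer its own slot and power. At every SNR, we show that superposition codes with arbitrary component codebooks enlarge this region by at most a factor $1+O(\sqrt{\ln K_\ell/K_\ell})$, which determines their many-user limit. Both converses are nonasymptotic and account for misdetection (MD) and false alarm (FA). They rest on two new sharp inequalities for sums of independent vectors in Gaussian noise. The region for arbitrary encoders with $K_\ell P<28$ remains open.

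## I. Introduction

In Polyanskiy's unsourced multiple access model [1], all users share a codebook and the receiver returns a list of messages. Ngo, Lancho, Durisi, and Graell i Amat [2] made the number of active users random and unknown, and derived a random-coding bound on the MD and FA probabilities. They asked what this uncertainty fundamentally costs, and explained why a general converse is hard to obtain.

For long payloads, the receiver can learn the number of active users from a short pilot. Feedback lets the transmission adapt to this number [3]. Without feedback, the transmitters must commit in advance. A code designed for a heavy load is then wasteful when few users are active, and a code designed for a light load fails when many are.

The classical remedy is the broadcast approach [4], in which users superimpose layers and the receiver decodes as many as the load permits. Médard *et al.* [5] applied it to slotted ALOHA. Minero, Franceschetti, and Tse [6] studied the resulting capacity problem. For the Gaussian channel, they found the two-user region to within $\sqrt3/2$ bit and the symmetric throughput to within one bit.

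The obstacle to an exact converse is the interference from layers that are not decoded. It need not be Gaussian, and structured codebooks might align it. One must show that a layer which carries much information with $k$ users creates proportionally more entropy with $k+1$. Entropy monotonicity [7]–[9] compares such sums at equal total SNR, whereas here each added user raises the SNR. The extremal inequality of Liu and Viswanath [10] compares different noise levels rather than different numbers of users.

*Contributions:* We extend the random-access code of [2] to layered messages and prove the following results.

- For $K_\ell P\ge28$, we find the entire capacity region (Theorem 1). The threshold does not depend on $K_u$ or on the weights given to the layers, and the layers may be encoded jointly.
- At every SNR, we find the region of superposition codes up to a factor that tends to one as $K_\ell\to\infty$ (Theorem 2). This includes the regime of many low-power users that motivates [2].
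- We bound the joint information of independent inputs by their energy and by the information available when interference is treated as noise. The bound is sharp, dimension-free, and valid at every SNR (Theorem 3).
- We prove a Gaussian extremal inequality that compares $k$ and $k+1$ users under a covariance constraint, for an explicit range of weights (Theorem 4).

The projection and variance-drop steps come from [7]–[9]. Separating the linear part of a score function through a Poincaré inequality is an idea of Johnson and Barron [11]. The new step is to combine two lower bounds on the growth of the estimation error along the SNR axis, in a way that loses nothing for Gaussian inputs.

*Paper Outline:* Section II presents the model. Section III states the results. Section IV discusses their limits, and Section V concludes. The proofs are in the appendices.

*Notation:* Information is measured in nats. We write $[m:n]=\{m,\dots,n\}$, $[n]=[1:n]$, and $x^+=\max\{x,0\}$.

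## II. Layered Random-Access Channel

With $K_{\rm a}$ active users, the receiver observes
$$\mathbf y=\sum_{i=1}^{K_{\rm a}}\mathbf x_i+\mathbf z\in\mathbb C^n,\qquad \mathbf z\sim\mathcal{CN}(0,I_n).$$
No terminal is told $K_{\rm a}$. Fix $1\le K_\ell\le K_u$ and let $\mathcal K=[K_\ell:K_u]$. User $i$ holds messages $w_{i,k}$, $k\in\mathcal K$. All messages are independent, and $w_{i,k}$ is uniform on $[M_k]$.

**Definition 1 (Layered random-access code).** A code consists of:

- common randomness $\mathsf U$, independent of the messages and the noise;
- a common encoder $\mathbf x_i=f(\mathsf U,(w_{i,k})_k)$ with $\|\mathbf x_i\|^2\le nP$;
- a decoder that maps $(\mathsf U,\mathbf y)$ to lists $\widehat{\mathcal W}_k\subseteq[M_k]$, $k\in\mathcal K$.

Let $\widetilde{\mathcal W}_k$ be the set of transmitted layer-$k$ messages. With the convention $0/0=0$, we require for every $k\in\mathcal K$ that
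$$\mathbb E\left[\frac{|\widetilde{\mathcal W}_k\setminus\widehat{\mathcal W}_k|}{|\widetilde{\mathcal W}_k|}\,\middle|\,K_{\rm a}=j\right]\le\epsilon_{\rm MD}\quad\text{for } j\le k,$$
$$\mathbb E\left[\frac{|\widehat{\mathcal W}_k\setminus\widetilde{\mathcal W}_k|}{|\widehat{\mathcal W}_k|}\,\middle|\,K_{\rm a}=j\right]\le\epsilon_{\rm FA}\quad\text{for all } j.$$
The code is a *superposition code* if $\mathbf x_i=\sum_k f_k(\mathsf U,w_{i,k})$ for some maps $f_k$.

A vector $R=(R_k)$ is achievable if there are codes with $\liminf_n n^{-1}\ln M_k\ge R_k$ and $\epsilon_{\rm MD},\epsilon_{\rm FA}\to0$. The capacity region $\mathcal C$ is the closure of the set of achievable vectors. The region $\mathcal C_{\rm sup}$ is defined in the same way for superposition codes.

## III. Main Results

### A. The Capacity Region

Giving layer $k$ a fraction $\alpha_k$ of the frame and a power $P_k$ leads to the compact convex region
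$$\mathcal R=\Big\{R\ge0:\ R_k\le\frac{\alpha_k}{k}\ln(1+kP_k)\ \text{ for some }\alpha_k,P_k\ge0\text{ with }\sum_k\alpha_k\le1,\ \sum_k\alpha_kP_k\le P\Big\}.$$
For weights $\omega_k\ge0$, let $C(\omega)=\max_{R\in\mathcal R}\sum_k\omega_kR_k$. We assume $\epsilon_{\rm MD}+2\epsilon_{\rm FA}<1$ and define the effective payloads $B=(B_k)$ by
$$B_k=\Big((1-\epsilon_{\rm MD}-2\epsilon_{\rm FA})\ln\frac{M_k}{2k}-1\Big)^+.$$

**Theorem 1 (Arbitrary encoders).** Let $\omega\ne0$, and let $k^\circ$ be the largest maximizer of $\omega_k/k$. If $k^\circ P\ge28$, then every code satisfies
$$\sum_k\omega_kB_k\le nC(\omega).$$
If $K_\ell P\ge28$, then every code satisfies $B/n\in\mathcal R$, and $\mathcal C=\mathcal R$.

*Proof:* See Appendix E.

**Theorem 2 (Superposition codes, every SNR).** Let $K_\ell\ge2$, $P>0$, and
$$\rho=\big(1-\sqrt{\ln K_\ell/K_\ell}\big)\big(1-1/\sqrt{K_\ell}\big).$$
Every superposition code satisfies $\rho B/n\in\mathcal R$. Moreover, $\mathcal R\subseteq\mathcal C_{\rm sup}\subseteq\rho^{-1}\mathcal R$.

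*Proof:* See Appendix F.

We add four remarks.

i) Both converses remain valid if the decoder is told $K_{\rm a}$, and if the power constraint holds only on average. They hold for every $n$, so the number of users may grow with the framelength.

ii) A vector $R$ belongs to $\mathcal R$ if and only if $P$ is at least
$$P^*(R)=\inf_{\alpha_k>0,\ \sum_k\alpha_k=1}\ \sum_k\frac{\alpha_k}{k}\big(e^{kR_k/\alpha_k}-1\big).$$
Hence the minimum energy per bit is $P^*(R)\ln2/\sum_kR_k$ whenever $K_\ell P^*(R)>28$.

iii) The identity $\mathcal C=\mathcal R$ for $K_\ell P\ge28$ also holds for a finite population of at least $K_u$ users with individual codebooks and known identities. On the real channel, all rates are halved. The proof is the same, because Theorem 4 allows the inputs to have different laws.

iv) Remark iii covers the two-user problem of [6] with equal powers $P\ge28$ and symmetric rates. The outer bound in [6] allows a lone user to reach the single-user capacity while keeping $R_2>0$ during collisions. Theorem 1 shows that this is impossible.

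### B. Two Information Inequalities

Let $(X_i,W_i)$, $i\in[J]$, be independent pairs, with $X_i\in\mathbb R^d$ bounded and $W_i$ finite-valued. Let $W=(W_i)_i$, and let $Z\sim\mathcal N(0,I_d)$ be independent of these pairs. For $\mathcal A\subseteq[J]$, write $S_{\mathcal A}=\sum_{i\in\mathcal A}X_i$.

**Theorem 3 (Joint and individual information).** Let $Y=S_{[J]}+Z$, and define
$$F=I(S_{[J]};Y|W),\qquad \delta=\sum_iI(X_i;Y|W),\qquad \mathcal E=\frac12\sum_i\operatorname{tr}\mathbb E\operatorname{Cov}(X_i|W_i).$$
For every $x>0$,
$$F\le\chi(x)\,\delta+\frac{x-\ln(1+x)}{x^2}\,\mathcal E,\qquad \chi(x)=\frac{(1+x)^2}{x^2}\Big(\ln(1+x)-\frac{x}{1+x}\Big).\tag{1}$$

*Proof:* See Appendix B.

Equality is approached as $J\to\infty$ by truncated i.i.d. Gaussian inputs of total variance $x$. Substituting into (1) gives the implication
$$\delta\ge\frac{\mathcal E}{1+x}\ \Longrightarrow\ \delta\ge\theta(x)F,\qquad \theta(x)=\frac{x}{(1+x)\ln(1+x)}.\tag{2}$$

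Next, let $I_j$ be the average of $I(S_{\mathcal A};S_{\mathcal A}+Z|W)$ over all $j$-subsets $\mathcal A$. Define
$$\mu_k(T)=\frac{\ln(1+(k+1)T/k)}{\ln(1+T)}.$$
With $b=T/(1+T)$, we have $\mu_k(T)-1=\ln(1+b/k)/(-\ln(1-b))$. The numerator is concave, the denominator is convex, and both vanish at $b=0$. Thus $\mu_k$ is strictly decreasing.

**Theorem 4 (Gaussian sums grow slowest).** Let $\Sigma\succeq J^{-1}\sum_i\mathbb E\operatorname{Cov}(X_i|W_i)$ have eigenvalues $\sigma_1,\dots,\sigma_d$. If $1\le k<J$, $T\ge22$, and $\mu=\mu_k(T)$, then
$$\mu I_k-I_{k+1}\le\frac12\sum_{l=1}^d\big(\mu\ln(1+k\sigma_l)-\ln(1+(k+1)\sigma_l)\big)^+.\tag{3}$$

*Proof:* See Appendix C.

Equality is approached by truncated Gaussian inputs that use variance $\sigma_l$ in the eigendirections with $k\sigma_l>T$, and zero in the others.

## IV. Discussion

### A. The Role of the Threshold

The constants 22 and 28 are not optimized. However, (3) is false for small $T$. Take $k=d=1$ and $\Sigma=T=\sqrt\varepsilon$. Let $X_1,X_2$ equal $\varepsilon^{-1/4}$ with probability $\varepsilon$, and zero otherwise. With $h_{\rm b}$ denoting binary entropy, as $\varepsilon\to0$,
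$$I_1=h_{\rm b}(\varepsilon)-o(\varepsilon),\qquad I_2\le2h_{\rm b}(\varepsilon)-2\varepsilon(1-\varepsilon)\ln2,\qquad \mu=2-O(\sqrt\varepsilon).$$
The left side of (3) is then positive, while the right side is zero. So covariance alone cannot give the converse at low SNR. The proof of Theorem 2 tracks the energy of each layer instead, and this is where it uses the superposition structure.

### B. What Remains Open

We have not determined $\mathcal C$ for $K_\ell P<28$. In that range, we also have not determined $\mathcal C_{\rm sup}$ exactly for a fixed number of users. The example above refutes (3) at low SNR, but it does not show that $\mathcal C\ne\mathcal R$.

Our delivery guarantees depend only on how many users are active. We do not cover guarantees that depend on which users are active, as allowed in [6] for three or more users. Nor do we cover guarantees that depend on a random collision pattern, as in slotted ALOHA.

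## V. Conclusion

We determined the layered capacity region of the Gaussian unsourced multiple access channel for $K_\ell P\ge28$. We also determined the many-user limit of superposition coding at every SNR. In both cases, separate slots with power control give the best trade-off between light and heavy loads, and aligning the undecoded interference does not improve it.

## Appendix A: Estimation Lemmas

Subtracting $\mathbb E[X_i|W_i]$ from $X_i$ changes none of the quantities in Section III-B, so we assume that these means vanish. For a fixed matrix $H$, define
$$Y_{\mathcal A}=HS_{\mathcal A}+Z,\qquad e_{\mathcal A}=S_{\mathcal A}-\mathbb E[S_{\mathcal A}|Y_{\mathcal A},W],\qquad \Gamma_{\mathcal A}=\operatorname{Cov}(S_{\mathcal A}|Y_{\mathcal A},W).$$
We use the following identities [12]–[14].

- If $H=\operatorname{diag}(\sqrt{t_l})$, then $\partial I(S_{\mathcal A};Y_{\mathcal A}|W)/\partial t_l=\frac12(\mathbb E\Gamma_{\mathcal A})_{ll}$.
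- If $H=\sqrt t\,I$, the posterior mean has Jacobian $\sqrt t\,\Gamma_{\mathcal A}$ with respect to the observation, and $\frac{d}{dt}\mathbb E\Gamma_{\mathcal A}=-\mathbb E\Gamma_{\mathcal A}^2$.

Fix a unit vector $v$, and write $f_{\mathcal A}=\langle v,e_{\mathcal A}\rangle$. If $\mathcal A=\mathcal B\setminus\{i\}$, then $f_{\mathcal B}-f_{\mathcal A}$ is a function of $(Y_{\mathcal A},W,X_i)$. The error $f_{\mathcal A}$ has conditional mean zero given these variables. Therefore
$$\mathbb E f_{\mathcal B}f_{\mathcal A}=\mathbb E f_{\mathcal A}^2.\tag{4}$$

Now let $\mathcal A$ be a possibly random set, independent of everything else. Expectations include the average over $\mathcal A$. Put
$$\Gamma=\Gamma_{\mathcal A},\qquad \bar\Gamma=\mathbb E\Gamma,\qquad u=\mathbb Ef_{\mathcal A}^2,\qquad g(Z)=\mathbb E[f_{\mathcal A}|Z],\qquad \xi=u-\mathbb Eg^2.$$

**Lemma 1.** We have
$$\xi\,\mathbb E\langle v,S_{\mathcal A}\rangle^2\ge u^2.\tag{5}$$
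If $H=\sqrt t\,I$, then also
$$\xi\ge u-\frac t2\big(\|\bar\Gamma v\|^2+\mathbb E\|\Gamma v\|^2\big).\tag{6}$$

*Proof:* The sum $S_{\mathcal A}$ is centered and independent of $Z$. Hence $\mathbb E[(f_{\mathcal A}-g)\langle v,S_{\mathcal A}\rangle]=u$, and Cauchy–Schwarz gives (5).

Since $\mathbb Eg=0$, the Hermite expansion of $g$ gives
$$2\mathbb Eg^2\le\|\mathbb E\nabla g\|^2+\mathbb E\|\nabla g\|^2.$$
Indeed, the right side gives weight 2 to degree one, and weight $j$ to each degree $j\ge2$. Now $\nabla g=-\sqrt t\,\mathbb E[\Gamma|Z]v$, so Jensen's inequality yields (6). ∎

**Lemma 2.** Let $N=k+1\le J$. Let $\mathcal A$ and $\mathcal B$ be uniform subsets of sizes $k$ and $N$, and let $\tilde u=\mathbb Ef_{\mathcal B}^2$. Then
$$\tilde u\,(u-\xi/N)\ge u^2.\tag{7}$$

*Proof:* Let $\bar f=N^{-1}\sum_{i\in\mathcal B}f_{\mathcal B\setminus i}$. By (4), $u=\mathbb Ef_{\mathcal B}\bar f$, so $u^2\le\tilde u\,\mathbb E\bar f^2$. With $g_{\mathcal A}=\mathbb E[f_{\mathcal A}|Z,\mathcal A]$, write
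$$f_{\mathcal A}=g+(g_{\mathcal A}-g)+(f_{\mathcal A}-g_{\mathcal A}).$$
The three terms are orthogonal, both before and after averaging over the sets $\mathcal B\setminus i$.

Given $(Z,\mathcal B)$, the third terms are $N$ centered functions of independent pairs, and each pair enters $k$ of them. The variance-drop lemma [8, Lemma 2] bounds the second moment of their sum by $k$ times the sum of their second moments. Averaging thus multiplies the mean square by at most $k/N$.

Given $Z$, the second term is a centered function of a $k$-subset. Two distinct sets $\mathcal B\setminus i$ and $\mathcal B\setminus j$ form a uniform edge of the Johnson graph. The random walk on this graph has second-largest eigenvalue $1-J/(k(J-k))\le1-1/k$ [15, Sec. 9.1]. Averaging again multiplies the mean square by at most $(1+k(1-1/k))/N=k/N$.

It follows that $\mathbb E\bar f^2\le u-\xi+k\xi/N=u-\xi/N$. ∎

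## Appendix B: Proof of Theorem 3

Take $\mathcal A=[J]$ and $H=\sqrt t\,I$. In this appendix, $u(t)$ and $\xi(t)$ denote the sums of $u$ and $\xi$ over an orthonormal basis. Then $2F=\int_0^1u\,dt$. By the chain rule and (4),
$$2\delta=\int_0^1\sum_i\mathbb E\|e_{[J]}-e_{[J]\setminus i}\|^2dt\ge\int_0^1\xi\,dt.$$
The last step is the Efron–Stein inequality [16] applied given $Z$, since $e_{[J]\setminus i}$ does not depend on $(X_i,W_i)$.

By (5), each basis direction satisfies $\xi\ge2cu-c^2\mathbb E\langle v,S_{[J]}\rangle^2$ for all $c$. Also, $\|\bar\Gamma v\|^2\le\mathbb E\|\Gamma v\|^2$ in (6). Summing over the basis, we obtain
$$\xi\ge\frac{2u}{1+tx}-\frac{2\mathcal E}{(1+tx)^2},\qquad \xi\ge(tu)'.$$

With $b=s/(1+s)$, we have $\chi(s)=\sum_{j\ge0}b^j/(j+2)$. So $\chi$ is positive and increasing. Differentiation shows that
$$s\chi'(s)+\frac{2\chi(s)}{1+s}=1,\qquad \int_0^x\frac{\chi(s)}{(1+s)^2}ds=1-\frac{\ln(1+x)}x.$$

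Weight the first bound on $\xi$ by $\Pi(t)=\chi(tx)/\chi(x)\in[0,1]$, and the second by $1-\Pi(t)$. Since $\Pi(1)=1$, integration by parts gives
$$2\delta\ge\int_0^1\Big(t\Pi'+\frac{2\Pi}{1+tx}\Big)u\,dt-2\mathcal E\int_0^1\frac{\Pi\,dt}{(1+tx)^2}=\frac{2}{\chi(x)}\Big(F-\frac{x-\ln(1+x)}{x^2}\mathcal E\Big).$$
This is (1). ∎

## Appendix C: Proof of Theorem 4

Let $N=k+1$ and $r=N/k$. The following scalar lemma is proved in Appendix D.

**Lemma 3.** Let $T\ge22$, $\mu=\mu_k(T)$, and $b=t/(1+t)$. There is a continuous function $Q(t,m)$ on $0<t\le T$, $0\le m\le b$, analytic in $m$ and piecewise smooth in $t$, with the following properties.

- $Q(T,m)=Q(t,0)=0$ and $|Q|\le2b$.
- For all $m>0$ and $D\ge0$, with $\eta=\min\{D/(2m),\,1-m/b\}$,
$$\mu m-\frac{Nm}{k+m+\eta}+t\,\partial_tQ+(m-m^2-D)\,\partial_mQ\le0.\tag{8}$$

By continuity and rotation, we may assume that $\Sigma$ is diagonal and positive definite. Replace $X_i$ by $(k\Sigma)^{-1/2}X_i$. A uniform $k$-subset $\mathcal A$ then satisfies $\mathbb ES_{\mathcal A}S_{\mathcal A}^{\mathsf T}\preceq I$. Let $G(t_1,\dots,t_d)$ denote $\mu I_k-I_{k+1}$ for the channel $H=\operatorname{diag}(\sqrt{t_l})$. We must bound $G$ at $t_l=k\sigma_l$.

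### A. All $t_l$ at Most $T$

We show that $G\le0$ in this case. After multiplying the inputs by the contraction $\operatorname{diag}(\sqrt{t_l/T})$, it suffices to treat $H=\sqrt T\,I$.

Let $H=\sqrt t\,I$ with $0<t\le T$, and let $v$ be a unit eigenvector of $\bar\Gamma$. Define
$$m=tu,\qquad \tilde m=t\tilde u,\qquad D=t^2(\mathbb E\|\Gamma v\|^2-u^2)\ge0.$$
Linear estimation gives $u\le1/(1+t)$, that is, $m\le b$. Moreover,
$$t\,v^{\mathsf T}(t\bar\Gamma)'v=m-m^2-D.$$
Inequalities (5) and (6) become
$$t\xi\ge m^2/t=m-m^2-m(1-m/b),\qquad t\xi\ge m-m^2-D/2.$$
For $m>0$, this means $t\xi\ge m(1-m-\eta)$. Then (7) gives $\tilde m\ge Nm/(k+m+\eta)$. If $m=0$, then $\Gamma v=0$ almost surely, and $D=0$.

Sum (8) over an eigenbasis of $\bar\Gamma$. By the chain rule for trace functions,
$$\sum_v(\mu u-\tilde u)+\frac d{dt}\operatorname{tr}Q(t,t\bar\Gamma)\le0.$$
The trace vanishes at $t=T$ and as $t\to0$. Integrating over $(0,T]$ gives $2G\le0$.

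### B. Raising the Remaining Coordinates

Suppose $t_l\ge T$, and let $v$ be the $l$th coordinate vector. Then $u\le1/(1+t_l)$. By (5) and (7),
$$2\,\partial G/\partial t_l=\mu u-\tilde u\le\mu u-\frac{u}{1-u/N}.$$

The right side increases in $u$ on $[0,1/(1+T)]$. To see this, put $b=T/(1+T)$ and use $T\ge3\ln(1+T)$:
$$(1-u/N)^{-2}-1\le\Big(\frac N{k+b}\Big)^2-1\le\frac{3(1-b)}{k+b}\le\frac{b}{(k+b)\ln(1+T)}\le\mu-1.$$
Therefore
$$2\,\partial G/\partial t_l\le\frac{\mu}{1+t_l}-\frac{r}{1+rt_l}.$$

Start at $t_l=\min\{T,k\sigma_l\}$, where $G\le0$. Raise the coordinates with $k\sigma_l>T$ one at a time. Since $\mu\ln(1+T)=\ln(1+rT)$, integration gives (3). ∎

## Appendix D: Proof of Lemma 3

Symbols introduced here are local to this appendix, and a dot denotes $t\,d/dt$. Put
$$y=m/b,\qquad x=1-y,\qquad A=\frac N{k+b},\qquad \varphi(m)=\ln(1+m/k),\qquad E=\frac{mx}{k+m}.$$
Write $\eta=\zeta x$ with $\zeta\in[0,1]$. Then $z=m+\eta=b+x(\zeta-b)$ lies between $b$ and $\zeta$. Let
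$$\vartheta(t)=\frac{(\mu-1)\ln(1+t)}{\varphi(b)}=\frac{\mu_k(T)-1}{\mu_k(t)-1},\qquad q=1-\vartheta.$$
The function $q$ decreases to $q(T)=0$. With $v=t/T$, we choose
$$Q=q\varphi(m)+pE,\qquad p(t)=\begin{cases}-(\mu-1)(1-2b),&k=1,\ t\le1,\\ (1-v)(2v-1)/t,&t\ge T/2,\\ 0,&\text{otherwise.}\end{cases}$$
We check below that $|p|\le q$. This gives $|Q|\le2b$ and
$$(k+m)\,\partial_mQ=q+p\Big(\frac{kx}{k+m}-y\Big)\ge0.$$
Since $D\ge2m\eta$, it suffices to prove (8) with $D=2m\eta$.

### A. Reduction

Differentiating $q\varphi(b)=\varphi(b)-(\mu-1)\ln(1+t)$ gives
$$\mu-1+\dot q\,\varphi(b)/b=\vartheta(A-1).$$
By concavity and $\dot q\le0$, we have $\dot q\varphi(m)\le m\dot q\varphi(b)/b$. Hence the terms of (8) that do not involve $p$ sum to at most
$$m\Big(\vartheta A+\frac{qN}{k+m}-\frac N{k+z}-\frac{2q\eta}{k+m}\Big)=E\Psi,\qquad \Psi=\frac{\zeta N}{k+z}-2q\zeta-\vartheta Ab.$$
The terms that involve $p$ equal $E(\dot p+p\Lambda)$, where
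$$\Lambda=\frac{k(1-m-2\eta)}{k+m}+y(2\zeta-b).$$
It remains to prove
$$\Psi+\dot p+p\Lambda\le0.\tag{9}$$

For $\zeta\le b$, we have $z\ge\zeta$, and so
$$\Psi\le\vartheta\Big(\frac{\zeta N}{k+\zeta}-Ab\Big)-q\zeta\Big(2-\frac N{k+\zeta}\Big)\le0.$$
For $\zeta\ge b$, we have $\Psi\le\zeta(A-2q)-\vartheta Ab$. The two bounds agree at $\zeta=b$. The second is affine in $\zeta$, and at $\zeta=1$ it equals
$$V=\frac{r-q(2+rt)}{1+rt}\le\frac1t-q.$$
If $q\le1/4$, both bounds increase in $\zeta$. We conclude that
$$\Psi\le0\ \text{ if } q\ge\frac1{t+2/r},\qquad\quad \Psi\le\frac1t-q\ \text{ if } q\le\frac14.\tag{10}$$

Finally, let $\ell(t)=(1+1/t)\ln(1+t)$. Concavity of $\varphi$ gives $\vartheta\le\ell(t)/\ell(T)$.

### B. The Range $T/2\le t\le T$

Here $\vartheta\ge\ln(1+t)/\ln(1+T)$, so $q\le\ln2/\ln23<1/4$. For $t\ge11$, we have $\dot\ell=1-\ln(1+t)/t\ge0.774$. Also, $T/\ell(T)\ge22/\ell(22)>6.7$. Thus
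$$Tq\ge T\Big(1-\frac{\ell(t)}{\ell(T)}\Big)\ge\frac{31}6\ln\frac1v.\tag{11}$$
In particular, $0\le Tp\le1-v\le Tq$.

The function $\Lambda$ is affine in $\zeta$. It is at most 1 at $\zeta=0$. At $\zeta=1$, it is at most $3-2b\le7/6$, because $1-m-2x\le y(1-b)$.

Since $T(\dot p+p)=3-4v$, inequalities (10) and (11) give
$$T(\Psi+\dot p+p\Lambda)\le\frac1v-\frac{31}6\ln\frac1v+3-4v+\frac{1-v}6.$$
The right side vanishes at $v=1$. Its derivative is $(1-v)(25v-6)/(6v^2)$, which is nonnegative on $[1/2,1]$. This proves (9).

### C. The Range $1\le t\le T/2$

The function $\ell(t)/b=-\ln(1-b)/b^2$ is convex in $b$. At $t=1$, it equals $4\ln2<\ell(22)\le\ell(T)$. At $t=T/2$, it is at most $\ell(T)$ by (11), since $(31/6)\ln2>2$.

Hence $\vartheta\le b$ throughout the range, that is, $q\ge1/(1+t)$. As $p=0$ and $r\le2$, (10) proves (9).

### D. The Range $t\le1$

Here $b\le1/2$. The ratio $\varrho=-\ln(1-b)/\ln(1+b)$ satisfies
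$$1+b\le\varrho\le1+3b/2.$$
The lower bound follows from $-\ln(1-b)\ge b+b^2/2\ge(1+b)\ln(1+b)$. For the upper bound, use $\ln(1+b)\ge2b/(2+b)$ and $-\ln(1-b)/b\le(2+3b)/(2+b)$. The last inequality compares a convex function with a concave one, and it holds at $b=0$ and $b=1/2$.

*Case $k\ge2$:* We have $p=0$ and $\vartheta\le k(\mu-1)\varrho$.

- For $k=2$, we have $2(\mu-1)\le2(\ln34/\ln23-1)<1/4$. So $\vartheta\le(1+2b)/(4-b)=1-1/(t+4/3)$.
- For $k\ge3$, we have $k(\mu-1)\le1/\ell(22)<0.306$. So $\vartheta\le\frac13+\frac49b\le(1+b)/(3-b)=1-1/(t+3/2)$.

In both cases, (10) proves (9).

*Case $k=1$:* Let $c=\mu-1\le\ln45/\ln23-1<2/9$, and let $\pi=-p=c(1-2b)$. Then $\vartheta=c\varrho$, and
$$a:=\vartheta+\pi\le c(2-b/2)\le4/9.$$
In particular, $|p|\le q$. Also,
$$\Lambda=\frac{1-m-2\eta}{1+m}+2\zeta-2\eta-m\ge1+2\zeta-4z.$$
The left side of (9) is therefore at most
$$L(\zeta,z)=2\zeta\Big(\vartheta-\frac z{1+z}\Big)-\pi(1+2\zeta-4z)-\frac{2\vartheta b}{1+b}+2cb(1-b).$$
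The last two terms sum to at most $-2cb^2$. For fixed $z$, the function $L$ is affine in $\zeta$. Since $z$ lies between $b$ and $\zeta$, three cases suffice.

1. Let $\zeta=0$ and $z\le b$. Then $L\le-c(1-6b+10b^2)<0$.

2. Let $\zeta=z$. For $a\le4/9$,
$$\max_{z\ge0}\Big(2az-\frac{2z^2}{1+z}\Big)=2(1-\sqrt{1-a})^2\le\frac{2a^2}3\le\frac{c(4-b)^2}{27}.$$
Hence $L\le-\frac c{27}(11-46b+53b^2)<0$.

3. Let $\zeta=1$ and $z\in[b,1]$. Now $L$ is convex in $z$, and $z=1$ belongs to case 2. At $z=b$, use $\vartheta-b\le c(1-3b)$ to obtain
$$\frac{1+b}{c}L\le-(1-3b-2b^2+10b^3)=-10(b-0.4)^2(b+0.6)-0.2b-0.04<0.$$

This proves (9) in every range. ∎

## Appendix E: Proof of Theorem 1

### A. Achievability

Take $(\alpha_k,P_k)$ that satisfy the time and power constraints strictly, and rates $0<R_k<(\alpha_k/k)\ln(1+kP_k)$. Each user first sends the symbol 1 in $\lceil\sqrt n\rceil$ channel uses. Rounding the real part of the average output gives $K_{\rm a}$, with an error probability that vanishes uniformly in $K_{\rm a}$.

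Slot $k$ has $\lfloor\alpha_kn\rfloor$ channel uses and an i.i.d. Gaussian codebook with variance slightly below $P_k$. Codewords with energy above $\alpha_knP_k$ are replaced by zero. The codebooks form $\mathsf U$.

If the estimated count $j$ exceeds $k$, the decoder returns an empty list for layer $k$. Otherwise, it returns the unique jointly typical $j$-set of codewords, if there is one. With probability tending to one, the transmitted messages are distinct and no transmitted codeword was replaced.

There are at most $2^kM_k^s$ candidate sets with $s$ wrong codewords. By the standard packing bound, the error probability vanishes if $sR_k<\alpha_k\ln(1+sP_k)$ for all $s\in[k]$. These inequalities follow from concavity. The scheme is a superposition code, so taking closures gives $\mathcal R\subseteq\mathcal C_{\rm sup}\subseteq\mathcal C$.

### B. From MD and FA to Information

Fix the value of $\mathsf U$, and let $\imath_k$ denote $I(w_{1,k};\mathbf y)$ when $k$ users are active. We claim that its average over $\mathsf U$ satisfies
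$$\mathbb E\,\imath_k\ge B_k.\tag{12}$$
We may assume $M_k>2k$. A list longer than $2k$ has an FA fraction above $1/2$, so it occurs with probability at most $2\epsilon_{\rm FA}$. By symmetry,
$$\mathbb P[w_{1,k}\notin\widehat{\mathcal W}_k]\le\epsilon_{\rm MD}+\frac{\mathbb E[k-|\widetilde{\mathcal W}_k|]}{k}\le\epsilon_{\rm MD}+\frac k{2M_k}.$$
Fano's inequality for lists gives
$$H(w_{1,k}|\mathbf y,\mathsf U)\le\ln2+\ln(2k)+\Big(\epsilon_{\rm MD}+2\epsilon_{\rm FA}+\frac k{2M_k}\Big)\ln\frac{M_k}{2k}.$$
Since $\frac k{2M_k}\ln\frac{M_k}{2k}\le\frac1{4e}$ and $\ln2+\frac1{4e}<1$, we obtain (12).

From now on, $\mathsf U$ is fixed. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and scale by $\sqrt2$, so that the noise is standard.

### C. A Supporting Line

As a function of the power, $C(\omega)$ is concave, increasing, and unbounded. Let $\nu+\lambda\sigma$ be a supporting line at $\sigma=P$. Then $\lambda>0$, $\nu\ge0$, and
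$$C(\omega)=\nu+\lambda P,\qquad \frac{\omega_k}k\ln(1+k\sigma)\le\nu+\lambda\sigma\quad\text{for all }k\text{ and }\sigma\ge0.$$
An optimal allocation uses all the power, and each slot that it uses touches this line at $\sigma=P_k$. One such slot, say $k^*$, has $P_{k^*}\ge P$. Strict concavity gives $\nu>0$. We also have $k^*\ge k^\circ$, because the curves with $k<k^\circ$ lie strictly below the curve of $k^\circ$.

For real $\tau>0$, define
$$a(\tau)=\min_{\sigma>0}\frac{\nu+\lambda\sigma}{\ln(1+\tau\sigma)},\qquad\text{so that}\qquad a(k)\ge\frac{\omega_k}{k}.$$
The minimizer is $\sigma(\tau)=x(\tau)/\tau$, where $x(\tau)$ solves
$$h(x):=(1+x)\ln(1+x)-x=\tau\nu/\lambda.$$
Both $h(x)$ and $h(x)/x$ increase. Thus $x(\tau)$ increases and $\sigma(\tau)$ decreases. Tangency and differentiation give
$$\tau a(\tau)=\lambda(1+x(\tau)),\qquad \tau a'(\tau)=-\theta(x(\tau))\,a(\tau).\tag{13}$$

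### D. The Converse

Since $\sigma(k^\circ)\ge\sigma(k^*)\ge P$, we have $x(k)\ge28$ for all $k\ge k^\circ$. Put $a_k=a(\max\{k,k^\circ\})\ge\omega_k/k$ and $c_k(\sigma)=a_k\ln(1+k\sigma)$.

Let $k\ge k^\circ$. The curve $c_k$ lies below the supporting line and touches it at $\sigma(k)$. Since $\mu_k$ is strictly decreasing, $c_k-c_{k+1}$ changes sign once, from negative to positive, at a point $\bar\sigma_k\in[\sigma(k+1),\sigma(k)]$. Hence $a_k/a_{k+1}=\mu_k(k\bar\sigma_k)$, and $\bar\sigma_k$ is nonincreasing in $k$.

For $x\ge28$, we have $xh'(x)\le\frac32h(x)$. With $r=(k+1)/k$, this gives $x(k+1)\ge r^{2/3}x(k)$. Therefore
$$k\bar\sigma_k\ge x(k+1)/r\ge28\cdot2^{-1/3}>22.$$

Let $I_j^{>k}$ denote $I_j$ when $W_i$ consists of the layers of user $i$ with index above $k$. Let $\Sigma$ be the second-moment matrix of a codeword, so that $\operatorname{tr}\Sigma\le2nP$. Independence of the messages gives $k\imath_k\le I_k^{>k}-I_k^{>k-1}$. Summation by parts yields
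$$\sum_k\omega_k\imath_k\le a_{K_u}I_{K_u}^{>K_u}+\sum_{k<K_u}\big(a_kI_k^{>k}-a_{k+1}I_{k+1}^{>k}\big).$$

The terms with $k<k^\circ$ are nonpositive, because adding an independent input cannot reduce entropy. Apply Theorem 4 to the other terms of the sum, and the Gaussian maximum-entropy bound to the first term. We obtain
$$\sum_k\omega_k\imath_k\le\frac12\sum_{l=1}^{2n}\Big[c_{K_u}(\sigma_l)+\sum_{k=k^\circ}^{K_u-1}\big(c_k(\sigma_l)-c_{k+1}(\sigma_l)\big)^+\Big].$$
Since $\bar\sigma_k$ is nonincreasing, each bracket telescopes to a single term $c_j(\sigma_l)\le\nu+\lambda\sigma_l$. The total is at most $n(\nu+\lambda P)=nC(\omega)$. Averaging over $\mathsf U$ and using (12) proves the first claim.

If $K_\ell P\ge28$, the bound holds for all $\omega\ge0$. The region $\mathcal R$ is compact, convex, and closed under lowering coordinates. Hence $B/n\in\mathcal R$, and letting $n\to\infty$ gives $\mathcal C\subseteq\mathcal R$.

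For Remark iii, let $\Sigma$ be the average second moment over the population. Fano's inequality, averaged over the $k$-subsets, gives $knR_k-o(n)\le I_k^{>k}-I_k^{>k-1}$. The remaining steps are unchanged. ∎

## Appendix F: Proof of Theorem 2

Parts A–C of Appendix E hold at every SNR, so only the converse remains. Fix $\omega\ne0$ and the value of $\mathsf U$. Let $X_{i,k}$ be the layer-$k$ codeword of user $i$, and let $\mathcal E_k=\frac12\operatorname{tr}\operatorname{Cov}(X_{i,k})$. The layers are independent, so $\sum_k\mathcal E_k\le nP$.

We introduce an auxiliary channel with a Poisson number of users, of mean $s$. User $i$ sends only the layers in a random set $\mathcal L_i\subseteq\mathcal K$. These sets are i.i.d. with law $\pi$, and independent of the messages.

Let $F_\pi(s)$ be the mutual information between the inputs and the output, given the number of users and the sets. Define
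$$\mathcal E_\pi=\mathbb E\sum_{k\in\mathcal L_1}\mathcal E_k,\qquad V(\tau,\pi)=a(\tau)F_\pi(\tau)-\lambda\mathcal E_\pi.$$
Since $F_\pi(\tau)\le n\ln(1+\tau\mathcal E_\pi/n)$, the definition of $a$ gives
$$V(\tau,\pi)\le n\nu.\tag{14}$$
We now increase $V$ by two operations.

### A. Increasing the Load

For $c\in[0,1]$, let $\pi_c$ be the law obtained by emptying $\mathcal L_i$ with probability $1-c$. Poisson thinning gives
$$V(\tau,\pi_c)=a(\tau)F_\pi(c\tau)-\lambda c\,\mathcal E_\pi.$$
We claim that $\Phi(\tau)=\max_cV(\tau,\pi_c)$ is nondecreasing in $\tau$.

Let $F_j$ be the information with exactly $j$ users. Since $0\le F_j\le j\mathcal E_\pi$, the function $F_\pi$ is smooth. For a Poisson count $\mathsf K$ of mean $s$,
$$sF_\pi'(s)=\mathbb E[\mathsf K(F_{\mathsf K}-F_{\mathsf K-1})].$$
This is the average of the quantity $\delta$ in Theorem 3, with $W_i=\mathcal L_i$. Inequality (1) is linear, so it can be averaged over $\mathsf K$. As in (2), we get
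$$F_\pi'(s)\ge\frac{\mathcal E_\pi}{1+x}\ \Longrightarrow\ sF_\pi'(s)\ge\theta(x)F_\pi(s).\tag{15}$$

Let $c$ attain $\Phi(\tau)$, and suppose $c>0$. Optimality and (13) give $F_\pi'(c\tau)\ge\mathcal E_\pi/(1+x(\tau))$. Then (13) and (15) imply
$$\tau\,\partial_\tau V(\tau,\pi_c)=a(\tau)\big[c\tau F_\pi'(c\tau)-\theta(x(\tau))F_\pi(c\tau)\big]\ge0.$$
If $c=0$, this derivative is zero. So the continuous function $\Phi$ has a nonnegative lower right derivative everywhere, which proves the claim.

In particular, for every $\tau'>\tau$, some $c$ satisfies $V(\tau',\pi_c)\ge V(\tau,\pi)$.

### B. Adding a Layer

Suppose that $\pi$ uses only layers below $k$. Let $\pi^+$ be the law of $\mathcal L_i\cup\{k\}$. By the chain rule, $F_{\pi^+}(\tau)-F_\pi(\tau)$ is the information that the auxiliary output carries about the layer-$k$ messages.

Suppose that $j\le k$ users are present. Adding the omitted layers and $k-j$ further users to the auxiliary output produces the true $k$-user output. The added signals are independent of the auxiliary output and of the $j$ layer-$k$ messages. By data processing and independence, the information about these messages is at least $j\imath_k$.

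For a Poisson count $\mathsf K$ of mean $\tau$, we have $\mathbb E[\mathsf K\,1\{\mathsf K\le k\}]=\tau\mathbb P[\mathsf K<k]$. Therefore
$$V(\tau,\pi^+)\ge V(\tau,\pi)+\tau a(\tau)\,\mathbb P[\mathsf K<k]\,\imath_k-\lambda\mathcal E_k.\tag{16}$$

### C. Combining the Two Operations

Let $\varepsilon=\sqrt{\ln K_\ell/K_\ell}$ and $\tau_k=(1-\varepsilon)k$. At mean $\tau_k$, the Chernoff bound gives
$$\mathbb P[\mathsf K\ge k]\le e^{-k\varepsilon^2/2}\le K_\ell^{-1/2}.$$
Since $a$ decreases, $\tau_ka(\tau_k)\ge(1-\varepsilon)\omega_k$. So the coefficient of $\imath_k$ in (16) is at least $\rho\omega_k$.

Start with empty sets, for which $V=0$. For $k=K_\ell,\dots,K_u$, increase the load to $\tau_k$ and then add layer $k$. By (14),
$$\rho\sum_k\omega_k\imath_k-\lambda\sum_k\mathcal E_k\le n\nu.$$
Averaging over $\mathsf U$ and using (12) gives $\rho\sum_k\omega_kB_k\le nC(\omega)$. This holds for all $\omega\ge0$, so $\rho B/n\in\mathcal R$. ∎
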